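\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Sensor Scheduling for Complex Networks: An Exact Feasibility Condition and the Range of Validity of Threshold Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the scheduling model of Duan, He, Huang, Chen and Shi, in which $M$ out of $N$ sensors transmit state estimates to coupled nodes over lossy links and the average of a covariance-bound index is minimized. Their sufficient condition for the existence of an optimal stationary policy is replaced by an exact one. A finite average cost is achievable if and only if, for every subnetwork, the growth rate of the index times the smallest achievable outage rate is less than one. In that case the Bellman equation has a solution and a deterministic stationary policy is optimal. The result covers sensor-dependent and correlated losses driven by an observed, finite, ergodic Markov chain, provided that every node can receive packets. For independent Bernoulli losses, at most $N^M$ subnetworks need to be tested, while the decision problem is coNP-hard when $M$ is part of the input. Finally, for Bernoulli losses with a common rate, an optimal threshold policy is shown to exist for every feasible network if and only if $M\in\{1,N-1,N\}$. For every other $M$, a directed network is constructed that contradicts the threshold theorem stated in the earlier work.
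\end{abstract}

\section{Introduction}

In a cyber-physical system, many sensors often compete for a few unreliable channels. Two questions then precede the design of a scheduler: whether any schedule keeps the estimation cost finite, and which class of schedules contains an optimal one.

For independent processes, both questions have been studied extensively. Han \textit{et al.} \cite{han} treated reliable channels by a Markov decision process (MDP) approach. For Bernoulli losses with sensor-dependent rates, Wu \textit{et al.} \cite{wu} gave a necessary condition and a separate sufficient condition based on grouping the sensors. Liu \textit{et al.} \cite{liu1,liu2} obtained necessary and sufficient stability conditions for Markov and semi-Markov fading channels whose statistics are the same for all sensors. As for the structure of optimal policies, a threshold theorem was stated in \cite{wu}. Later, Chen \textit{et al.} \cite{chen} pointed out that its proof examines only part of the action space, and proved a threshold property in the packet ages for two sensors sharing one fading channel.

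Coupling makes the cost nonseparable, so these results do not apply to complex networks. The closest work is that of Duan \textit{et al.} \cite{duan}, who formulated the coupled problem as an MDP. Their Theorem 2 gives an optimal stationary policy when
\begin{equation}\label{old}
(1-\lambda)\,\beta^{\lceil N/M\rceil}<1,
\end{equation}
where $\lambda$ is the common delivery probability and $\beta$ is a norm bound on the one-step growth of the performance index. Their Theorem 3 asserts that the optimal policy then has a threshold structure. For fixed $M$ and $\beta>1$, condition \eqref{old} requires the loss probability to be exponentially small in $N$. No sharper condition for this model seems to be available.

In this paper, the model and the performance index of \cite{duan} are retained, and the following results are obtained.
\begin{enumerate}
\item Condition \eqref{old} is replaced by a necessary and sufficient one, which also decides the boundary case (Theorem \ref{thm1}). It holds for any observed, finite, ergodic Markov channel over which every node can receive packets. For a common Bernoulli rate and $M=1$, it reads $(1-\lambda)\rho_{\cV}<1$, where $\rho_{\cV}\le\beta$ is the growth rate of the whole network.
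\item For Bernoulli losses, the condition reduces to at most $N^M$ spectral tests (Corollary \ref{cor1}). When $M$ is part of the input, no exact condition can be checked in polynomial time unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm2}).
\item For a common Bernoulli rate, the threshold structure is proved for all feasible networks when $M\in\{1,N-1,N\}$. For every other $M$, there is a directed network satisfying \eqref{old} on which all threshold policies are strictly suboptimal (Theorem \ref{thm3}).
\end{enumerate}

Section \ref{sec2} describes the model, Section \ref{sec3} states the results, Section \ref{sec4} evaluates them on examples, and Section \ref{sec5} concludes. The proofs are collected in the appendices.

\textit{Notations:} $\cV=\{1,\dots,N\}$, $\rho(\cdot)$ is the spectral radius, $\one$ is the all-ones vector, and $t^+=\max\{t,0\}$. The bracket $[\,\cdot\,]$ around a statement is its indicator. For a tuple $X=(X_i)_{i\in\cV}$ of symmetric matrices, $\Tr X=\sum_i\Tr X_i$, and $X\ge0$ means that all $X_i$ are positive semidefinite. The map $\Pi_S$ sets the components outside $S\subseteq\cV$ to zero. Tuples carry the sum of the trace norms. For a linear map $\mathcal K$ preserving $X\ge 0$, the induced norm is then $\|\mathcal K\|=\max\{\Tr\mathcal K X: X\ge0,\ \Tr X=1\}$.

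\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{Distributed State Estimation}

Following \cite{duan}, the nodes and their sensors obey
\[
x_{k+1,i}=Ax_{k,i}+\mu\sum_{j}a_{ij}Gx_{k,j}+\omega_{k,i},\qquad y_{k,i}=Cx_{k,i}+\nu_{k,i},\qquad i\in\cV,
\]
where $x_{k,i}\in\mathbb R^n$, $\mu\ge0$, and the white noises have covariances $Q_i>0$ and $R_i>0$. The graph may be directed, with $a_{ij}\in\{0,1\}$ and $a_{ii}=0$. Let $d_i=\sum_ja_{ij}$, $d_m=\max_id_i$, $\tilde A=\sqrt{1+\mu}\,A$ and $\tilde G=\sqrt{\mu+\mu^2}\,G$. Let $W$ be the matrix with entries $W_{ij}=d_ia_{ij}$, and define
\[
(\cL X)_i=\tilde AX_i\tilde A^T+\sum_jW_{ij}\tilde GX_j\tilde G^T .
\]
The distributed filter of \cite{duan} is assumed to be in a steady state, that is, its covariance bounds $P_i>0$ satisfy
\[
\breve P=\cL P+Q,\qquad P_i=(\breve P_i^{-1}+C^TR_i^{-1}C)^{-1}.
\]
A detectability condition for this is given in \cite[Lemma 1]{duan}. When $C=I$, as in all examples below, a steady state exists because the iteration started from zero is increasing and bounded by $R_i$. Note that $\Delta\triangleq\breve P-P\ge0$.

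The constant in \eqref{old} is $\beta=\|\tilde A^T\tilde A+d_m^2\tilde G^T\tilde G\|_2$. In \cite{duan} it is written as $\rho(U)^2$ for a square root $U$ of this matrix. The symmetric root is meant here, for which the trace bound used in that paper is valid.

\subsection{Problem of Interest}

At step $k$, the scheduler observes the past and a channel state $\theta_k$ in a finite set $\Theta$, and selects an action $u_k$ from a finite set $\mathcal U$. The next channel state and the set $D_k\subseteq\cV$ of nodes whose packets are delivered are then drawn from a kernel $p(\theta',D\,|\,\theta_k,u_k)$.

\begin{assumption}\label{as1}
The marginal $\Gamma(\theta,\theta')=\sum_Dp(\theta',D\,|\,\theta,u)$ does not depend on $u$ and is irreducible and aperiodic. For every node $i$, some pair $(\theta,u)$ gives the event $i\in D$ positive probability.
\end{assumption}

This allows correlated losses, frequency assignment, and current or one-step-delayed channel information. The setting of \cite{duan} is the special case called the \emph{Bernoulli channel} below. There, $\Theta$ is a singleton, the actions are the subsets of $\cV$ of size $M\ge1$, and each scheduled sensor $i$ succeeds independently with probability $\lambda_i\in(0,1]$.

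Let $s_{k,i}\ge1$ be the time elapsed since the last delivered packet of sensor $i$ was sent. Then $s_{k+1}=s_k^{D_k}$, where
\[
s^D_i=1\ \text{ if } i\in D,\qquad s^D_i=s_i+1\ \text{ if } i\notin D.
\]
A packet carries all estimates not yet received. Accordingly, the index of \cite[Eq.~(12) and Lemma 3]{duan} at step $k$ is $P_{k,i}=Y_{k,i}$, where
\begin{equation}\label{Y}
Y_{l,i}=\begin{cases}P_i,& l\le k-s_{k,i},\\ (\cL Y_{l-1})_i+Q_i,& k-s_{k,i}<l\le k.\end{cases}
\end{equation}

\medskip\noindent\textbf{Problem 1.} Over all policies $\pi$, possibly randomized and history dependent, minimize
\[
J(s_0,\theta_0,\pi)=\limsup_{T\to\infty}\frac1T\,\E\sum_{k=0}^{T-1}\sum_{i\in\cV}\Tr P_{k,i}.
\]
The scheduling cost of \cite{duan} equals the constant $\kappa M$ and is omitted. The problem is called \emph{feasible} if $J<\infty$ for some policy and some initial state. All results concern this index, not the exact error covariance.

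\section{Main results}\label{sec3}

\subsection{MDP Formulation}

By \eqref{Y}, the one-stage cost $\sum_i\Tr P_{k,i}$ is a function $c(s_k)$ of the ages, as shown in \cite[Theorem 1]{duan}. Thus Problem 1 is an MDP with state $(s,\theta)$. An explicit form of $c$ is needed. For $S\subseteq\cV$ and $t\ge0$, let
\[
\cL_S=\Pi_S\cL\Pi_S,\qquad \rho_S=\rho(\cL_S),\qquad S_t=S_t(s)=\{i:s_i>t\}.
\]

\begin{lemma}\label{lem1}
The one-stage cost is
\begin{equation}\label{cost}
c(s)=\Tr P+\sum_{t\ge0}\Tr\big(\Pi_{S_0}\cL\Pi_{S_1}\cL\cdots\cL\Pi_{S_t}\Delta\big),
\end{equation}
and it is nondecreasing in $s$. If $\sigma>0$ satisfies $Q_i\ge\sigma I$ for all $i$, then for every nonempty $S$,
\begin{equation}\label{lower}
c(s)\ge\sigma\sum_{t\ge0}\rho_S^{\,t}\,[S\subseteq S_t(s)].
\end{equation}
\end{lemma}

The growth rate $\rho_S$ depends on the graph only through one scalar.

\begin{lemma}\label{lem2}
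Let $\varphi(w)=\rho(\tilde A\otimes\tilde A+w\,\tilde G\otimes\tilde G)$, and let $W_S$ be the principal submatrix of $W$ on a nonempty set $S$. Then $\varphi$ is nondecreasing on $[0,\infty)$, and
\[
\rho_S=\varphi(\rho(W_S))\le\varphi(d_m^2)\le\beta .
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{appA}.

\subsection{Feasibility Conditions}

For a nonempty set $S$ and a rule $b:\Theta\to\mathcal U$, define
\[
E_{S,b}(\theta,\theta')=\sum_{D:\,D\cap S=\emptyset}p(\theta',D\,|\,\theta,b(\theta)),\qquad q_S=\min_b\rho(E_{S,b}).
\]
The outage rate $q_S$ describes how fast the probability that no node of $S$ receives anything decays when all resources are devoted to $S$. Put
\[
\Lambda=\max_{\emptyset\ne S\subseteq\cV}\ q_S\,\rho_S .
\]

\begin{theorem}\label{thm1}
Under Assumption \ref{as1}, Problem 1 is feasible if and only if $\Lambda<1$. More precisely:
\begin{enumerate}
\item[(i)] If $\Lambda\ge1$, then $\E\,c(s_k)\to\infty$ for every policy and every initial state.
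\item[(ii)] If $\Lambda<1$, there exist a finite constant $J^*$ and a real-valued function $V$, bounded below and nondecreasing in $s$, such that for all $(s,\theta)$,
\begin{equation}\label{bellman}
J^*+V(s,\theta)=c(s)+\min_{u\in\mathcal U}\sum_{\theta',D}p(\theta',D\,|\,\theta,u)\,V(s^D,\theta').
\end{equation}
Every deterministic stationary policy $\pi^*$ attaining the minimum satisfies
\[
J(s_0,\theta_0,\pi^*)=J^*=\min_\pi J(s_0,\theta_0,\pi)
\]
for all initial states.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{appB}. The difficulty in (ii) is that a single policy has to protect all subnetworks at once, although their best rules differ. This is achieved by dividing time into long frames and, within each frame, always using the best rule for the set of nodes not yet served.

\begin{corollary}\label{cor1}
Consider the Bernoulli channel with $\lambda_1\ge\dots\ge\lambda_N$. Then $q_S$ is the product of $1-\lambda_i$ over the $\min\{|S|,M\}$ smallest indices in $S$. The maximum defining $\Lambda$ can be restricted to the sets with $|S|<M$ and the sets $S'\cup\{i:i>\max S'\}$ with $|S'|=M$, which are at most $N^M$ in number. If $\lambda_i=\lambda$ for all $i$, Problem 1 is feasible if and only if
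\begin{equation}\label{new}
(1-\lambda)^M\varphi(\rho(W))<1\quad\text{and}\quad(1-\lambda)^{|S|}\varphi(\rho(W_S))<1\ \text{ whenever } 0<|S|<M.
\end{equation}
\end{corollary}

Indeed, the best action for $S$ schedules its most reliable members. Once $M$ of them are present, adding less reliable nodes leaves $q_S$ unchanged and cannot decrease $\rho_S$.

\begin{remark}
For a common rate, Lemma \ref{lem2} gives $\Lambda\le(1-\lambda)\beta$. Hence \eqref{old} implies \eqref{new}, and Theorem \ref{thm1} contains \cite[Theorem 2]{duan}. Moreover, as soon as $(1-\lambda)^M\varphi(d_m^2)<1$, feasibility with $M$ channels is equivalent to feasibility with $N$ channels. For bounded degrees, the number of channels needed is therefore independent of $N$, whereas \eqref{old} asks for a number proportional to $N$ when $\beta>1$ and $\lambda<1$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm1} uses only that $Q_i>0$, $\Delta\ge0$, and $\cL$ is linear and preserves positive semidefiniteness. It thus applies to node-dependent matrices as well. For uncoupled nodes with matrices $A_i$, one gets $\Lambda=\max_iq_{\{i\}}\rho(A_i)^2$. This has the form of the conditions in \cite{liu1,liu2}, but with sensor-dependent channels. It also shows that, for $Q_i>0$, the necessary condition $\max_i(1-\lambda_i)\rho(A_i)^2<1$ of \cite{wu} is sufficient.
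\end{remark}

With coupling, subnetworks of intermediate size can be the critical ones, and this has a computational consequence.

\begin{theorem}\label{thm2}
Deciding from rational data whether Problem 1 is feasible is coNP-hard. This holds even for scalar nodes, an undirected regular graph, and the Bernoulli channel with a common rate and $M=N/2$.
\end{theorem}

The proof is given in Appendix \ref{appC}.

\subsection{Structure of Optimal Policies}

In this subsection, the channel is Bernoulli with a common rate $\lambda$. Write $s\le_is'$ if $s_i\le s_i'$ and all other ages agree. As in \cite{duan}, a deterministic stationary policy $\pi$ is a \emph{threshold policy} if $i\in\pi(s)$ and $s\le_is'$ imply $i\in\pi(s')$. Equivalently, sensor $i$ is scheduled exactly when its age reaches a threshold, possibly infinite, that depends on the other ages.

\begin{theorem}\label{thm3}
\begin{enumerate}
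\item[(i)] Let $\Lambda<1$, and let $\pi^*$ attain the minimum in \eqref{bellman}, with ties broken by a fixed order on the actions. If $s\le_is'$ and $i\in\pi^*(s)\setminus\pi^*(s')$, then $|\pi^*(s)\setminus\pi^*(s')|\ge2$. In particular, $\pi^*$ is a threshold policy when $M\in\{1,N-1,N\}$.
\item[(ii)] Let $2\le M\le N-2$. There exist a directed network with $n=5$, a rate $\lambda\in(0,1)$ satisfying \eqref{old}, and a constant $\gamma>0$, such that every threshold policy has average cost at least $J^*+\gamma$ from every initial state.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{appD}. In the network of part (ii), four nodes form a cycle, and it pays to schedule an opposite pair of them. When the age of sensor 1 grows, a cost term involving nodes 4, 1 and 2 becomes active. Two of these nodes lie in the pair $\{2,4\}$, so the optimal action moves from $\{1,3\}$ to $\{2,4\}$.

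\begin{remark}
Part (i) extends \cite[Theorem 3]{duan} to the whole feasible region for the three stated values of $M$. Part (ii) shows that the same theorem is false for all other values. The argument in \cite{duan} rests on a submodularity property of the value function whose proof is not written out there.
\end{remark}

\section{Examples}\label{sec4}

Take the parameters of \cite[Section 4]{duan}:
\[
A=\begin{bmatrix}1.1&0.5\\0&0.9\end{bmatrix},\qquad C=G=Q_i=R_i=I,\qquad\mu=0.1 .
\]
Then $\varphi(w)=1.331+0.11w$ and $\beta\approx1.8591+0.11d_m^2$. The table lists, after rounding, the value that $\lambda$ must exceed under each condition.

\begin{center}
\begin{tabular}{l|c|c|c}
\hline
Undirected graph & $M$ & Condition \eqref{old} & Exact condition \eqref{new}\\ \hline
Two adjacent nodes & 1 & $0.742$ & $0.306$\\
Triangle & 1 & $0.918$ & $0.435$\\
Ring with 20 nodes & 1 & $1-5.9\times10^{-8}$ & $0.435$\\
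Ring with 20 nodes & 2 & $1-2.4\times10^{-4}$ & $0.249$\\ \hline
\end{tabular}
\end{center}

In the last row, the critical sets are the single nodes, so further channels would not enlarge the feasible range. The triangle was simulated in \cite{duan} with $\lambda=0.9$, which lies outside \eqref{old}. Theorems \ref{thm1} and \ref{thm3}(i) cover that case.

\section{Conclusion}\label{sec5}

For the scheduling model of \cite{duan}, and for its extension to observed ergodic Markov channels, feasibility was characterized by one spectral inequality per subnetwork. The same inequalities ensure a solution of the Bellman equation and an optimal deterministic stationary policy. For Bernoulli losses, they reduce to polynomially many tests when $M$ is fixed and are coNP-hard to decide in general. For a common rate, threshold policies are guaranteed to be optimal exactly when $M\in\{1,N-1,N\}$. The counterexample uses a directed graph and node-dependent noise, and the threshold question for undirected networks of identical nodes is left open.

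\appendix
\section*{Appendices}

\section{Proofs of Lemmas \ref{lem1} and \ref{lem2}}\label{appA}

\textbf{Lemma \ref{lem1}.} Put $Z_t=Y_{k-t}-P$. By \eqref{Y}, $Z_t=\Pi_{S_t}(\cL Z_{t+1}+\Delta)$, and $Z_t=0$ for $t\ge\max_is_i$. Unrolling this recursion gives \eqref{cost}. Each term is nonnegative and grows with the sets $S_t$, so $c$ is nondecreasing.

Let $t$ be the largest integer with $S\subseteq S_t$. For $0\le l\le t$, \eqref{Y} gives $\Pi_SY_{k-l}\ge\cL_SY_{k-l-1}+\Pi_SQ$. Therefore $\Pi_SY_k\ge\sum_{l=0}^t\cL_S^l\Pi_SQ$. The term $l=0$ has trace at least $\sigma$. Every $X\ge0$ with $\Tr X=1$ satisfies $\sigma X\le Q$, so for $l\ge1$,
\[
\Tr\cL_S^l\Pi_SQ\ge\sigma\|\cL_S^l\|\ge\sigma\rho_S^l .
\]
This proves \eqref{lower}.

\medskip\noindent\textbf{Lemma \ref{lem2}.} Let $\Phi_w(X)=\tilde AX\tilde A^T+w\tilde GX\tilde G^T$. As is standard for maps of this form, $\varphi(w)=\lim_t(\Tr\Phi_w^t(I))^{1/t}$ is the spectral radius of $\Phi_w$ on symmetric matrices. Hence $\varphi$ is nondecreasing, and it is clearly continuous.

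Let $w=\rho(W_S)$, with a nonnegative eigenvector $v$ extended by zero outside $S$. Then $\cL_S$ maps $(v_iX)_i$ to $(v_i\Phi_w(X))_i$, so $\rho_S\ge\varphi(w)$. For $w'>w$, the vector $v'=(w'I-W_S)^{-1}\one$ is positive on $S$ and satisfies $W_Sv'\le w'v'$. Thus $\cL_S^t(v_i'I)_i\le(v_i'\Phi_{w'}^t(I))_i$, which gives $\rho_S\le\varphi(w')$. Letting $w'\downarrow w$ proves the equality.

Finally, the row sums of $W$ are at most $d_m^2$, and $\Tr\Phi_{d_m^2}(X)\le\beta\Tr X$ for $X\ge0$. \hfill$\square$

\section{Proof of Theorem \ref{thm1}}\label{appB}

\textbf{Part 1: Necessity.} Fix $S$ with $q_S\rho_S\ge1$. First, there is a probability vector $v$ on $\Theta$ such that
\begin{equation}\label{vec}
E_{S,b}\,v\ge q_Sv\qquad\text{for all rules } b.
\end{equation}
This is a known feature of matrix families with independently chosen rows \cite{blondel,kozyakin}, and a short proof is included.

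For $\epsilon>0$, let $\Psi(v)$ be the componentwise minimum over $b$ of $(E_{S,b}+\epsilon\one\one^T)v$. By Brouwer's theorem, the map $v\mapsto\Psi(v)/\one^T\Psi(v)$ has a fixed point $v_\epsilon>0$ in the simplex. Since row $\theta$ depends only on $b(\theta)$, a single rule $b$ attains all the minima. So $v_\epsilon$ is the Perron vector of $E_{S,b}+\epsilon\one\one^T$, whose spectral radius is at least $q_S$. Hence $\Psi(v_\epsilon)\ge q_Sv_\epsilon$, and a limit point of $v_\epsilon$ as $\epsilon\to0$ satisfies \eqref{vec}.

Under any policy, \eqref{vec} gives
\[
\E\big([D_l\cap S=\emptyset]\,v(\theta_{l+1})\ \big|\ \text{history up to step } l\big)\ge q_Sv(\theta_l).
\]
Iterating over $l=k-t,\dots,k-1$ and using $v\le\one$ yields, for $t\le k$,
\[
\Pr\{S\subseteq S_t(s_k)\}\ge q_S^t\,\E v(\theta_{k-t}).
\]
The stationary law of $\Gamma$ is positive, so $\E v(\theta_{k-t})$ tends to a constant $\bar v>0$ as $k\to\infty$. By \eqref{lower} and Fatou's lemma,
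\[
\liminf_{k\to\infty}\E\,c(s_k)\ge\sigma\bar v\sum_{t\ge0}(q_S\rho_S)^t=\infty .
\]
This proves (i).

\medskip\noindent\textbf{Part 2: Reset sequences.} Choose $\ell_0\ge2$ such that $\Gamma^t$ has positive entries for all $t\ge\ell_0-1$. Put $\ell=(N+1)\ell_0$ and $L=(N+1)\ell$. Let $\cZ$ be the finite set of states that can be reached in exactly $L$ steps from some state $(\one,\theta)$. All ages in $\cZ$ are at most $L+1$.

\emph{Claim.} There is $p_0>0$ with the following property. For each $(z,\vartheta)\in\cZ$, some fixed sequence of $L$ actions leads from every state, with probability at least $p_0$, to a state $(s,\vartheta)$ with $s\le z$.

To see this, take a path of positive probability from some $(\one,\theta)$ to $(z,\vartheta)$. At most $N$ of its steps are the last delivery to some node. So one of its $N+1$ consecutive blocks of length $\ell$, say the steps $l,\dots,l+\ell-1$, contains no such step.

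Build a new path from an arbitrary initial state. At step $l+i\ell_0$, for $i=1,\dots,N$, use a channel state, an action and a transition that deliver to node $i$, as provided by Assumption \ref{as1}. From step $l+\ell$ on, copy the original path. All gaps have length at least $\ell_0-1$, so they can be filled by channel transitions of positive probability, whatever actions are used there.

A node whose last original delivery came after the block ends with the same age as before. Any other node ends with a smaller age. There are finitely many targets and initial channel states, so the claim follows.

\medskip\noindent\textbf{Part 3: A frame policy.} From now on, let $\Lambda<1$. For each nonempty $S$, fix a rule $b_S$ attaining $q_S$. Note that $q_{S'}\le q_S$ when $S'\supseteq S$.

Fix a target $(z,\vartheta)\in\cZ$ and an integer $K>L+N$. Frame $j\ge1$ consists of the steps $(j-1)K,\dots,jK-1$. At the start of each frame, all nodes are declared \emph{pending}, and a node ceases to be pending when it receives a packet.
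\begin{itemize}
\item During the first $K-L$ steps, use the rule $b_S$, where $S$ is the current pending set. If $S$ is empty, act arbitrarily. Let $U_j$ be the pending set after these steps.
\item During the last $L$ steps, use the reset sequence of the target.
\end{itemize}
The frame is \emph{successful} if $s_{jK}\le z$ and $\theta_{jK}=\vartheta$. Given the past, this has probability at least $p_0$.

Choose $\epsilon>0$ such that $(q_S+\epsilon)(\rho_S+\epsilon)<1$ for all nonempty $S$. The constants $C_1,C_2,C_3$ below do not depend on $K$. By Gelfand's formula,
\[
\|E_{S,b_S}^t\|_\infty\le C_1(q_S+\epsilon)^t,\qquad\|\cL_S^t\|\le C_1(\rho_S+\epsilon)^t .
\]

Fix a nonempty set $U$. An evolution of the pending set is determined by the step, if any, at which each node leaves it, so there are at most $K^N$ evolutions. Consider one that ends in $U$. The pending set shrinks at no more than $N$ steps. The other steps form at most $N+1$ runs, whose total length lies between $K-L-N$ and $K$. In a run of length $t$ with pending set $S\supseteq U$, the rule $b_S$ is used and no node of $S$ is served. Given the past, this has probability at most $C_1(q_S+\epsilon)^t\le C_1(q_U+\epsilon)^t$. Multiplying over the runs and summing over the evolutions gives
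\[
\Pr\{U_j=U\mid\text{history before frame } j\}\le C_2K^N(q_U+\epsilon)^K .
\]
Let $\xi_j=\max\{1,\|\cL_{U_j}^K\|\}$, with $\cL_\emptyset=0$. It follows that
\begin{equation}\label{eta}
\E\big(\xi_j\,[\text{frame } j\text{ fails}]\ \big|\ \text{history before frame } j\big)\le1-p_0+C_3K^N\sum_{U\ne\emptyset}\big((q_U+\epsilon)(\rho_U+\epsilon)\big)^K\triangleq\eta .
\end{equation}
Fix $K$ so large that $\eta<1$.

Next, the cost is bounded along each path. Let $mK\le k<(m+1)K$ and $\bar s=\max_is_{0,i}$. For $1\le j\le m$, put $t_j=k-(j-1)K$. A node whose age at step $k$ exceeds $t_j$ received nothing in frame $j$. Hence $S_t(s_k)\subseteq U_j$ for all $t\ge t_j$, and so
\[
\big\|\Pi_{S_{t_j}}\cL\Pi_{S_{t_j+1}}\cdots\cL\Pi_{S_{t_j+K}}\big\|\le\|\cL_{U_j}^K\|\le\xi_j .
\]
These $m$ segments are consecutive and cover the indices from $t_m<2K$ to $k+K$. In \eqref{cost}, the terms with $t\ge k+\bar s$ vanish. Each remaining term consists of some complete segments and at most $3K+\bar s$ further factors $\cL$. Since all $\xi_j\ge1$,
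\begin{equation}\label{path}
c(s_k)\le C_4(\bar s)\,(m+1)\,\xi_1\cdots\xi_m,
\end{equation}
where $C_4$ is finite and nondecreasing, and depends on the now fixed $K$.

By \eqref{eta} and \eqref{path}, the expected total cost up to the end of the first successful frame is at most
\[
B(\bar s)\triangleq KC_4(\bar s)\sum_{m\ge0}(m+1)\eta^m<\infty .
\]
This bound holds for every target in $\cZ$.

\medskip\noindent\textbf{Part 4: The Bellman equation.} The vanishing discount method of Sennott \cite{sennott} is now applied. For $0<\alpha<1$, let $V_\alpha$ be the optimal $\alpha$-discounted cost. The costs are nonnegative and $\mathcal U$ is finite. Hence $V_\alpha$ satisfies the discounted optimality equation, is attained by a stationary policy, and is the limit of value iteration started from zero \cite[Chapter 7]{puterman}. Since $c$ and $s\mapsto s^D$ are nondecreasing, $V_\alpha$ is nondecreasing in $s$.

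Put $m_\alpha=\min_{\cZ}V_\alpha$ and $\bar B=B(L+1)$. Start from a point of $\cZ$ and run its frame policy forever. Each stretch between successes has expected cost at most $\bar B$, so
\[
0\le(1-\alpha)m_\alpha\le\bar B .
\]
From any state $(s,\theta)$, run the frame policy for a minimizer of $V_\alpha$ over $\cZ$ until the first success, and continue optimally. By monotonicity,
\[
V_\alpha(s,\theta)\le B(\max_is_i)+m_\alpha .
\]
On the other hand, every policy takes $(\one,\theta)$ into $\cZ$ in $L$ steps. Therefore
\[
V_\alpha(s,\theta)\ge V_\alpha(\one,\theta)\ge\alpha^Lm_\alpha\ge m_\alpha-L\bar B .
\]

The state space is countable. So, along some sequence $\alpha\uparrow1$, $(1-\alpha)m_\alpha$ converges to a constant $J^*$, and $V_\alpha-m_\alpha$ converges pointwise to a function $V\ge-L\bar B$ that is nondecreasing in $s$. Each state has finitely many successors, so the discounted optimality equation passes to the limit and yields \eqref{bellman}.

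Summing \eqref{bellman} along $\pi^*$ gives
\[
\E\sum_{k<T}c(s_k)\le TJ^*+V(s_0,\theta_0)+L\bar B,
\]
whence $J(s_0,\theta_0,\pi^*)\le J^*$. For any policy $\pi$, the upper limit of Abel means is at most that of Ces\`aro means, so
\[
J(s_0,\theta_0,\pi)\ge\limsup_{\alpha\uparrow1}(1-\alpha)V_\alpha(s_0,\theta_0)\ge J^* .
\]
This proves (ii). \hfill$\square$

\section{Proof of Theorem \ref{thm2}}\label{appC}

The independent set problem is NP-hard on cubic graphs \cite{mohar}. By complementation, it is NP-hard to decide whether a $d$-regular graph on $N_0$ vertices, with $d\ge1$, has a clique of a given size $h$ with $2\le h<N_0$. The reduction below detects cliques by eigenvalues of principal submatrices, an idea also used for sparse principal component analysis \cite{magdon}.

Let the network consist of two disjoint copies of the graph, and let $M=N_0$. Set
\[
C=Q_i=R_i=1,\qquad\mu=1/d,\qquad A=G=g,\qquad 1-\lambda=q\triangleq\frac{2h-1}{2h+1}.
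\]
With $a=(1+1/d)g^2$, one has $\tilde A^2=a$ and $\tilde G^2=a/d$. Let $r_S$ be the spectral radius of the adjacency matrix of the subgraph induced by $S$. Then $\rho(W_S)=dr_S$, and Lemma \ref{lem2} and Corollary \ref{cor1} give
\[
q_S\rho_S=a\,q^m(1+r_S),\qquad m=\min\{|S|,M\}.
\]
Every component of this subgraph has at most $m$ vertices, so $1+r_S\le m$.

Let $f(m)=mq^m$ and $\delta=1/(3h^2)$. The sequence $f$ is log-concave, and
\[
\frac{f(h\pm1)}{f(h)}=1-\frac1{h(2h\pm1)}\le1-\delta .
\]
Hence $f(m)\le(1-\delta)f(h)$ for all $m\ne h$. By bisection, a rational $g$ with $1\le af(h)\le1+\delta$ is found in polynomial time.

If $S$ is a clique of size $h$, then $q_S\rho_S=af(h)\ge1$, and Problem 1 is infeasible.

Suppose there is no such clique. If $m\ne h$, then $q_S\rho_S\le(1+\delta)(1-\delta)<1$. If $m=h$, then $|S|=h$ because $h<M$. The adjacency eigenvalues of $S$ sum to zero, and their squares sum to at most $h(h-1)-2$. By the Cauchy--Schwarz inequality,
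\[
r_S^2\le\frac{h-1}{h}\big(h(h-1)-2\big)\le\Big(h-1-\frac1h\Big)^2 .
\]
Thus $1+r_S\le h(1-\delta)$, and again $q_S\rho_S<1$. So Problem 1 is feasible exactly when there is no clique of size $h$. \hfill$\square$

\section{Proof of Theorem \ref{thm3}}\label{appD}

For an action $u\subseteq\cV$, the quantity minimized in \eqref{bellman} is
\[
F(s,u)=\sum_{D\subseteq u}\lambda^{|D|}(1-\lambda)^{M-|D|}\,V(s^D).
\]

\textbf{Proof of (i).} Suppose that $\pi^*(s)=u_0\cup\{i\}$ and $\pi^*(s')=u_0\cup\{j\}$, where $i,j\notin u_0$ are distinct. Let $D$ be the random delivered subset of $u_0$. Then
\[
F(s,u_0\cup\{i\})-F(s,u_0\cup\{j\})=\lambda\,\E\big(V(s^{D\cup\{i\}})-V(s^{D\cup\{j\}})\big).
\]
The first term on the right does not depend on $s_i$, and the second value is nondecreasing in $s_i$. So the difference is nonincreasing in $s_i$. It is nonpositive at $s$ and nonnegative at $s'$, hence zero at both states. Both actions are then minimizers at both states, which contradicts the fixed tie-breaking order.

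Therefore $|\pi^*(s)\setminus\pi^*(s')|\ge2$. This is possible only if $M\ge2$ and $N-M\ge2$.

\medskip\noindent\textbf{Proof of (ii).} Throughout, $N$ and $M$ are fixed and $\lambda$ is small. The constants in $O(\cdot)$ depend only on $N$ and $M$.

\smallskip\noindent\emph{Step 1: The network.} Let $e_0,\dots,e_4$ be the standard basis of $\mathbb R^5$, and let $\Omega_t=e_te_t^T$. Take $\mu=1$ and $C=I$, and choose $A$ and $G$ so that
\[
\tilde A=e_0e_1^T+e_2e_3^T,\qquad\tilde G=e_1e_2^T+e_3e_4^T .
\]
Let $a_{12}=a_{23}=a_{34}=a_{41}=1$, and let all other $a_{ij}$ vanish. Indices on this cycle are read modulo 4. Since $\tilde A^T\tilde A+\tilde G^T\tilde G=I-\Omega_0$, one has $\beta=1$, and \eqref{old} holds for every $\lambda\in(0,1)$.

Fix $\cH\subseteq\{5,\dots,N\}$ with $|\cH|=M-2$. Define
\[
Q_j^0=\Omega_2\ \ (j\le4),\qquad Q_j^0=5\,\Omega_1\ \ (j\in\cH),\qquad Q_2^1=\Omega_4,\qquad Q_3^1=\tfrac92\,\Omega_1,
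\]
with all other components zero, and set
\[
Q_i=Q_i^0+\lambda^3Q_i^1+\lambda^4I,\qquad R_i=\lambda^4I .
\]
Then $0\le P_i\le\lambda^4I$, so $\Delta=Q^0+\lambda^3Q^1+O(\lambda^4)$.

Every product of five factors $\tilde A,\tilde G$ vanishes. Hence only the terms $t\le4$ remain in \eqref{cost}, and $c$ depends only on the truncated ages $\min\{s_i,5\}$. The map $\cL$ sends $\Omega_1$ to $\Omega_0$ and $\Omega_3$ to $\Omega_2$ at the same node. It sends $\Omega_2$ and $\Omega_4$ at a cycle node $j$ to $\Omega_1$ and $\Omega_3$, respectively, at node $j-1$. It annihilates $\Omega_0$. Thus, up to an additive constant that is dropped from now on,
\[
c=c_0+\lambda^3c_1+O(\lambda^4),
\]
where
\begin{align*}
c_0&=\sum_{j=1}^4\big([s_j>1]+[s_{j-1}>1,\ s_j>2]\big)+5\sum_{j\in\cH}[s_j>1],\\
c_1&=\tfrac92[s_3>1]+[s_2>1]+[s_1>1,\ s_2>2]+[s_1>2,\ s_2>3]+[s_4>1,\ s_1>3,\ s_2>4].
\end{align*}

\smallskip\noindent\emph{Step 2: Expansion of value functions.} Consider the finite MDP of truncated ages with an arbitrary cost $f$. Under any policy, four steps without delivery lead to $s^*=(5,\dots,5)$. The MDP is therefore unichain, and its Bellman equation has a solution $(J^f,V^f)$ with $V^f(s^*)=0$ \cite[Section 8.4]{puterman}. Define
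\[
H^f(s)=\sum_{t=0}^3\big(f(s+t\one)-f(s^*)\big).
\]
It is claimed that, in the supremum norm,
\begin{equation}\label{expand}
V^f-V^{f'}=H^{f-f'}+O(\lambda\|f-f'\|).
\end{equation}

Put $X=V^f-V^{f'}$ and subtract the two Bellman equations. A difference of two minima lies between the smallest and the largest of the individual differences. Also, under any action, some delivery occurs with probability at most $M\lambda$. Hence
\[
\big|X(s)+J^f-J^{f'}-(f-f')(s)-X(s+\one)\big|\le2M\lambda\|X\|.
\]
Subtract the same relation at $s^*$, and sum over $s,s+\one,s+2\cdot\one,s+3\cdot\one$. This gives $\|X-H^{f-f'}\|\le16M\lambda\|X\|$. For $\lambda\le1/(32M)$, it follows that $\|X\|\le2\|H^{f-f'}\|\le16\|f-f'\|$, which proves \eqref{expand}. Taking $f=f'$ shows that $V^f$ is unique.

Viewed on the full state space, $V^c$ is a bounded solution of \eqref{bellman}. Consequently $J^c=J^*$. Below, $F$ is formed with $V=V^c$.

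For $f=\prod_j[s_j>t_j]$ with $0\le t_j\le4$, counting the vanishing terms in the definition of $H^f$ gives
\begin{equation}\label{mono}
H^f(s^D)=-\max\Big\{\zeta,\ \max_{j\in D}t_j\Big\},\qquad\zeta=\max_j(t_j-s_j)^+,
\end{equation}
where an empty maximum is zero. Define the gain $g_i^f(s)=H^f(s^\emptyset)-H^f(s^{\{i\}})$. It is linear in $f$, and for the product above it equals $(t_i-\zeta)^+$.

\smallskip\noindent\emph{Step 3: Optimal actions.} Call $s$ \emph{quiet} if all $s_i\ge2$. Put $u_{13}=\cH\cup\{1,3\}$ and $u_{24}=\cH\cup\{2,4\}$. It is shown that, for small $\lambda$, the unique minimizer of $F(s,\cdot)$ at a quiet state is
\begin{equation}\label{opt}
u_{24}\ \text{ if } s_1\ge3\text{ and } s_2\ge4,\qquad u_{13}\ \text{ otherwise}.
\end{equation}

(a) By \eqref{expand}, $V^c=H^{c_0}+O(\lambda)$, so
\[
F(s,u)=V^c(s^\emptyset)-\lambda\sum_{i\in u}g_i^{c_0}(s)+O(\lambda^2).
\]
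At a quiet state, $\zeta=0$ for every term of $c_0$. The gains are $5$ on $\cH$, $4$ on the cycle, and $0$ elsewhere. Hence every minimizer consists of $\cH$ and two cycle nodes.

(b) Let $F_0$ be formed with $V^{c_0}$. By \eqref{expand}, $F-F_0=O(\lambda^3)$. By uniqueness, $V^{c_0}$ depends only on the values $\min\{s_i,3\}$ and is invariant under rotations of the cycle. So, for quiet $s$ and $D\subseteq\cH$, the value $V^{c_0}(s^{D\cup\{j\}})$ is the same for $j=1,\dots,4$. Let $D$ be the random delivered subset of $\cH$. For any pair $I_2$ of cycle nodes,
\[
F_0(s,\cH\cup I_2)-F_0(s,u_{13})=\lambda^2\,\E\big(V^{c_0}(s^{D\cup I_2})-V^{c_0}(s^{D\cup\{1,3\}})\big).
\]
For $I_2=\{2,4\}$, this is exactly zero by symmetry. By \eqref{mono}, the cycle terms contribute $-7$ to $H^{c_0}$ for an adjacent pair and $-8$ for an opposite pair. So the difference is $\lambda^2+O(\lambda^3)$ when $I_2$ is adjacent. Only $u_{13}$ and $u_{24}$ remain as possible minimizers of $F$.

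(c) By \eqref{expand}, $V^c-V^{c_0}=\lambda^3H^{c_1}+O(\lambda^4)$. Since $F_0(s,u_{13})=F_0(s,u_{24})$,
\[
F(s,u_{13})-F(s,u_{24})=\lambda^4\big(g_2^{c_1}+g_4^{c_1}-g_1^{c_1}-g_3^{c_1}\big)(s)+O(\lambda^5).
\]
At a quiet state, the first four terms of $c_1$ contribute $-\frac92$, $1$, $1$ and $1$ to the bracket. For the last term, $\zeta=\max\{(3-s_1)^+,(4-s_2)^+\}\le2$, and the contribution is
\[
(4-\zeta)+(1-\zeta)^+-(3-\zeta)=1+[\zeta=0].
\]
The bracket thus equals $[s_1\ge3,\ s_2\ge4]-\frac12$, which proves \eqref{opt}. Fix such a small $\lambda$.

\smallskip\noindent\emph{Step 4: Threshold policies lose on average.} Let $\pi$ be a threshold policy. From an arbitrary state, consider the following two sequences of eight outcomes, which differ only at the seventh:
\begin{itemize}
\item four steps without delivery, after which all ages are at least 5 and the minimizer is $u_{24}$;
\item a delivery to node 2 only, followed by a step without delivery, after which the state is quiet with $s_2=2$ and the minimizer is $u_{13}$;
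\item either a delivery to node 1 only, or no delivery;
\item a step without delivery.
\end{itemize}
The two sequences end in quiet states $s\le_1s'$ with $s_1=2$, $s_1'\ge9$ and $s_2=s_2'=4$. By \eqref{opt}, the minimizer contains sensor 1 at $s$ but not at $s'$. Hence $\pi$ cannot use minimizers at all the states of both sequences.

As long as $\pi$ uses minimizers, each listed outcome has probability at least $\lambda(1-\lambda)^M$. So, from every state, $\pi$ uses a nonminimizing action within nine steps with probability at least $p_1=(\lambda(1-\lambda)^M)^8$.

Let $\gamma_0>0$ be the smallest positive value of $F(s,u)-\min_{u'}F(s,u')$. It exists because there are finitely many truncated states. Since $V^c$ is bounded, summing the Bellman equation along $\pi$ gives
\[
J(s_0,\pi)-J^*=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E\Big(F(s_k,\pi(s_k))-\min_uF(s_k,u)\Big)\ge\frac{p_1\gamma_0}{9}.
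\]
Taking $\gamma=p_1\gamma_0/9$ completes the proof. \hfill$\square$

\end{document}
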